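# Adaptation to unknown error densities in general regression models via smoothed weighted composite quantile losses

Claude

*Autonomous unpublished manuscript*

**Abstract**
Weighted composite quantile regression (WCQR) tries to recover the accuracy lost by not knowing the error distribution. For a fixed number of slopes this loss is known to be avoidable. We show that it is avoidable in general regression models of growing complexity, at the price of an arbitrarily small fraction of the sample. The observations are independent, identically distributed and held by $m$ machines, each with its own unknown error density. We assume a known covariate law, a fourth-moment bound on differences of regression functions, and errors with mean zero, bounded variance and scores of uniformly bounded variation on unit intervals. Let $R_n$ be the minimax prediction risk of an oracle that knows the error densities and has $n$ observations, and put $d_N=\max_{n\le N}nR_n$. For every $\eta\in(0,1/2]$, one estimator based on $N$ observations has maximal risk at most
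$$R_{\lceil(1-\eta)N\rceil}+(\eta d_N+Cm)/N$$
for all such densities simultaneously, where $C$ depends only on $\eta$ and the constants in the assumptions. The result covers norm-bounded linear models with non-Gaussian covariates at any ratio $p/N$, sparse models and bounded nonparametric classes. It needs neither symmetry nor log-concavity, and the term $m/N$ cannot be removed. The proof refines a pilot estimator over multiple rounds by exponential weighting of a smoothed WCQR loss. It establishes existence and gives no bound on computation or communication.

**Keywords** Adaptive estimation · Distributed data · Exponential weighting · Kernel smoothing · Minimax risk · Multiple rounds · Weighted composite quantile regression

## 1 Introduction

Large datasets are often assembled from many sites and analysed with models of many parameters. The error distribution is rarely known, and it may differ from site to site. Least squares ignores its shape, while maximum likelihood requires it. It is therefore natural to ask how much accuracy an analyst must give up because the error distribution is unknown.

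Composite quantile regression (CQR; Zou and Yuan 2008) reduces this loss by pooling the check functions of Koenker and Bassett (1978) over several levels. Its weighted version (Jiang et al. 2012) estimates signed weights from the data, and optimally combined quantiles approach the Cramér–Rao bound as the number of levels grows (Zhao and Xiao 2014). Building on Chen et al. (2019), Di and Wang (2022) smoothed the check function and refined a pilot estimator over several rounds, in order to reproduce the pooled WCQR estimator on distributed data. They closed by asking about sparse high-dimensional models. Behind these methods lies the theory of Stein (1956), Stone (1975) and Bickel (1982): a fixed number of slopes can be estimated asymptotically as well as if the error density were known.

Our understanding of this phenomenon is limited in three ways. Firstly, the classical proofs rest on a linear expansion of the estimator. This includes recent work on optimal convex losses (Feng et al. 2024) and on rank regression with general scores (Tu et al. 2026), where the dimension is fixed or a small power of the sample size. Secondly, the classical efficiency theory fails when the dimension is proportional to the sample size, and maximum likelihood is then no longer optimal (Bean et al. 2013; Donoho and Montanari 2016). Exact results in that regime, including the choice of composite weights by Zhou et al. (2020), largely concern designs with independent entries. Thirdly, outside the linear model, sharp adaptation has been proved one model at a time, for example in kernel regression (Linton and Xiao 2007) and matrix denoising (Montanari et al. 2018). General mixing and selection methods (Yang 2001; Baraud et al. 2017) lose constant factors. Recent instance-wise results for shape-restricted errors (Compton and Schramm 2026; Wang and Gao 2026) also concern rates.

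In a general model neither the oracle's risk nor its estimator has a usable formula. We compare with the oracle without computing either. To our knowledge, no adaptation theorem with leading constant one was available at this level of generality. The paper makes three contributions.

(1) We prove the finite-sample inequality stated in the abstract (Theorem 1). The covariate law is known but otherwise arbitrary, and the only condition on the regression class is a fourth-moment bound. The error densities need mean zero, bounded variance and a regular score, but may be skewed or multimodal.

(2) Under these conditions, suppose that $d_N$ is of the order of $NR_N$ and $m=o(d_N)$. Then knowing the error densities is worth only $o(N)$ observations and a factor $1+o(1)$ in risk (Theorem 2). We verify the hypotheses for dense linear, sparse linear and nonparametric models. Arbitrary mean-zero error laws of bounded variance are covered when the oracle's errors are slightly smoothed (Theorem 3).

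(3) We show that the cost $m/N$ is unavoidable, and that the unsmoothed inequality fails without a regularity condition on the errors (Theorem 4).

The main new step is Proposition 2. It shows that the Gibbs distribution of a smoothed WCQR loss, chosen from a fixed finite list, is close in Kullback–Leibler divergence to the oracle's posterior. The other tools are known: quasi-posteriors built from losses (Chernozhukov and Hong 2003), information inequalities for them (Zhang 2006), progressive mixtures (Catoni 2004; Audibert 2009), the function $1+v+v^2/2$ of Catoni (2012), Maurey's averaging argument (Pisier 1981) and the minimax theorem (Wald 1950).

Section 2 describes the procedure and its risk. Section 3 gives examples and treats arbitrary error laws, and Sect. 4 gives the lower bounds. Section 5 discusses open questions. All proofs are in the Appendix.

## 2 Multi-round smoothed WCQR estimation

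### 2.1 The oracle risk and the smoothed loss

We observe independent and identically distributed pairs $(x_i,y_i)$ with
$$y_i=\mu(x_i)+\epsilon_i,\qquad i=1,\dots,N.$$
The covariate takes values in a standard Borel space and has law $P$. It includes the label $j(x)\in\{1,\dots,m\}$ of the machine that holds the observation. Given $x_i$, the error has density $f_{j(x_i)}$, and we write $\boldsymbol f=(f_1,\dots,f_m)$. The case $m=1$ is the usual model with independent errors. The function $\mu$ belongs to a class $\Theta\subset L^2(P)$, and $\|\cdot\|$ is the norm of $L^2(P)$. Both $P$ and $\Theta$ are known and may depend on $N$.

The benchmark is
$$R_n(\boldsymbol f)=\inf_{\tilde\mu}\sup_{\mu\in\Theta}E_{\mu,\boldsymbol f}\|\tilde\mu-\mu\|^2,\qquad d_N(\boldsymbol f)=\max_{1\le n\le N}nR_n(\boldsymbol f).\tag{1}$$
The infimum is over all estimators that use $n$ observations and may depend on $\boldsymbol f$. They include maximum likelihood, least squares and WCQR with any weights and penalty. The risk $R_n$ is nonincreasing in $n$, and $d_N$ plays the role of an effective dimension.

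Fix a continuously differentiable distribution function $H$ with $H(-1)=0$ and $H(1)=1$. Let $\rho_\tau$ be the check function and $\rho_{\tau,h}(u)=\int\rho_\tau(u-hv)\,dH(v)$. The smoothed WCQR loss $\sum_{k=1}^K\omega_k\rho_{\tau_k,h}(u-b_k)$, with real weights $\omega_k$, has derivative $\psi(u)-a$, where
$$\psi(u)=\sum_{k=1}^K\omega_kH\Big(\frac{u-b_k}{h}\Big)\tag{2}$$
and $a=\sum_k\omega_k(1-\tau_k)$. The levels thus matter only through $a$. We let $a$ range over $\mathbb R$ and write
$$\ell_{\psi,a}(u)=\int_0^u\{\psi(v)-a\}\,dv .$$

### 2.2 The proposed procedure

By the minimax theorem, it is enough to construct a good estimator for each finitely supported prior $\Pi$ on $(\mu,\boldsymbol f)$. One round of the construction takes as input such a prior, functions $\psi_1,\dots,\psi_m$ of the form (2), and constants $\lambda,\Lambda,T,\kappa,q,\gamma$ specified below. Put
$$\Gamma_T(u)=u^2\big(1+\Lambda I\{|u|>T\}\big).$$
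Split the available observations into blocks $\mathcal B_0,\mathcal B_1,\mathcal B_2$ of sizes $n_0,n_1,n_2$.

**S1:** Let $\pi$ be the posterior law of $\mu$ given $\mathcal B_0$. Its mean $\mu_0$ is the pilot estimator.

**S2:** Let $\mathcal D_j$ index the $n_{1j}$ observations of $\mathcal B_1$ on machine $j$. Machines with $n_{1j}=0$ are left out of S2 and S3. For each $g$ in the support of $\pi$, machine $j$ forms
$$L_j(g,a)=\sum_{i\in\mathcal D_j}\Big[\ell_{\psi_j,a}\big(y_i-g(x_i)\big)+\frac\kappa\lambda\Gamma_T\big(g(x_i)-\mu_0(x_i)\big)\Big].$$
It also computes the integer $\hat z_j$ nearest to $n_{1j}^{-1/2}\sum_{i\in\mathcal D_j}\psi_j(y_i-\mu_0(x_i))$.

**S3:** Let $w(k)\propto(1+|k|)^{-2}$ be a probability on $\mathbb Z$. For integer vectors $z=(z_j)$, set
$$\hat\pi_z(g)\propto\pi(g)\exp\Big\{-\sum_jL_j\big(g,z_j/\sqrt{n_{1j}}\big)\Big\},\qquad \hat\pi=\sum_z\Big\{\prod_jw(z_j-\hat z_j)\Big\}\hat\pi_z .$$

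**S4:** Let $\nu_1$ be the law of the average of $q$ independent draws from $\hat\pi$. Number the observations of $\mathcal B_2$ by $i=1,\dots,n_2$. With $\hat g_i$ the mean of $\nu_i$, update
$$U_i(g)=\{y_i-\hat g_i(x_i)\}^2-\{y_i-g(x_i)\}^2,\qquad \nu_{i+1}(g)\propto\nu_i(g)\Big\{1+\gamma U_i(g)+\frac{\gamma^2U_i(g)^2}2\Big\}.\tag{3}$$
The output of the round is $\bar g=n_2^{-1}\sum_i\hat g_i$.

In the next round, all observations used so far form the block $\mathcal B_0$. The new pilot, being a posterior mean, has Bayes risk no larger than that of $\bar g$. The early rounds triple the sample size, and the last round places almost the whole sample in $\mathcal B_1$. A final use of (3) combines the possible choices of $\psi_1,\dots,\psi_m$.

### 2.3 Theoretical results

Fix positive constants $B,\sigma,L$. We impose two conditions.

**(C1)** For all $g,g'$ in the convex hull of $\Theta$, $E\{g(x)-g'(x)\}^4\le B^2\|g-g'\|^2$.

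**(C2)** Each $f_j$ belongs to the following class $\mathcal F=\mathcal F(\sigma,L)$. A density $f\in\mathcal F$ is positive, has mean zero and variance at most $\sigma^2$, and $\log f$ is locally absolutely continuous. Its score $S_f=-(\log f)'$ has total variation at most $L$ on every interval of length one.

Condition (C1) holds for every uniformly bounded class and for the linear models of Sect. 3. It implies that $\Theta$ has diameter at most $B$, but it does not restrict the dimension or entropy of $\Theta$. For suitable $\sigma$ and $L$, Condition (C2) allows the normal, logistic, asymmetric Laplace and finite-variance $t$ densities, and finite location mixtures of normals, all centred at their means.

Lemma A.1 provides a constant $C_0=C_0(L)$ with $\int f(u-t)^2/f(u)\,du\le e^{C_0t^2}$ for $f\in\mathcal F$. We take $\kappa=2C_0+4$. The first proposition says that finitely many losses reproduce all the log-likelihood ratios of the class.

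**Proposition 1** *For each $\lambda\ge1$ there is $\Lambda=\Lambda(\lambda,\sigma,L)$ with the following property. For every $T\ge1$, the class $\mathcal F$ has a finite partition into cells, each carrying a function $\psi$ of the form (2). Any two densities $f,f^\circ$ in one cell have a coupling $(\epsilon,\epsilon^\circ)$ for which*
$$\Delta(t)=\int_0^t\big\{\psi(\epsilon-v)-E\psi(\epsilon)-S_{f^\circ}(\epsilon^\circ-v)\big\}\,dv$$
*satisfies $\log Ee^{\pm2\lambda\Delta(t)}\le\Gamma_{2T}(t)$ for all $t\in\mathbb R$.*

From now on $T=\max(1,B\sqrt\Lambda)$. Let $\mathcal C$ be a product of $m$ cells, with functions $\psi_1,\dots,\psi_m$. Let $\Pi$ be finitely supported on $\Theta\times\mathcal C$, and let $r_n$ be its Bayes risk with $n$ observations.

Fix $\boldsymbol f^\circ\in\mathcal C$. For the analysis only, couple each error in $\mathcal B_1$ with an error $\epsilon_i^\circ\sim f^\circ_{j(x_i)}$ as in Proposition 1, independently over $i$, and put $y_i^\circ=\mu(x_i)+\epsilon_i^\circ$. The conditional law of $\mu$ given $\mathcal B_0$ and the pairs $(x_i,y_i^\circ)$ is
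$$\pi^\circ(g)\propto\pi(g)\prod_{i\in\mathcal B_1}f^\circ_{j(x_i)}\big(y_i^\circ-g(x_i)\big).$$
This is the posterior of an oracle that knows $\boldsymbol f^\circ$.

**Proposition 2** *Under (C1) and (C2), there is $C=C(\lambda,B,\sigma,L)$ such that*
$$E\,\mathrm{KL}(\pi^\circ\|\hat\pi)\le\frac{10\kappa}\lambda\,n_1r_{n_0}+Cm .$$

**Remark 1** The partition does not become finer as $N$ grows. The divergence between the laws of the true and the oracle's data can therefore be of order $n_1$. Proposition 2 shows that the part which matters for $\mu$ is only a small multiple of $n_1r_{n_0}$, plus $O(m)$. A divergence of this size still does not force the means of $\pi^\circ$ and $\hat\pi$ to be close. Step S4 deals with that difficulty.

**Proposition 3** *Assume (C1), $E(\epsilon|x)=0$ and $E(\epsilon^2|x)\le\sigma^2$. Let $0<\zeta\le1$, $V=4\sigma^2+6B^2$ and $\gamma=\zeta/(6V)$. Run (3) from any finitely supported law $\nu_1$ on the convex hull of $\Theta$. For every $\mu\in\Theta$ and every law $\nu$ on the support of $\nu_1$,*
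$$E\|\bar g-\mu\|^2\le(1+\zeta)E_{g\sim\nu}\|g-\mu\|^2+\frac{9V}{\zeta n_2}\mathrm{KL}(\nu\|\nu_1).$$

Combining the three propositions over multiple rounds gives the main result.

**Theorem 1** *Let $0<\eta\le1/2$. There is a constant $C=C(\eta,B,\sigma,L)$ with the following property. For all $N$ and $m$, and all $P$ and $\Theta$ satisfying (C1), there is an estimator $\hat\mu$, not depending on $\boldsymbol f$, such that for every $\boldsymbol f\in\mathcal F^m$,*
$$\sup_{\mu\in\Theta}E_{\mu,\boldsymbol f}\|\hat\mu-\mu\|^2\le R_{\lceil(1-\eta)N\rceil}(\boldsymbol f)+\frac{\eta\,d_N(\boldsymbol f)+Cm}{N}.\tag{4}$$

**Theorem 2** *Consider a sequence of models indexed by $N$ that satisfy (C1) and (C2) with fixed $B,\sigma,L$. Suppose that there are $c>0$ and numbers $d_N^*$ with*
$$c\,d_N^*\le NR_N(\boldsymbol f)\le d_N(\boldsymbol f)\le d_N^*/c\quad\text{for all }\boldsymbol f\in\mathcal F^m,\tag{5}$$
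*and that $m=o(d_N^*)$. Then there are $\eta_N\to0$ and estimators $\hat\mu_N$, not depending on $\boldsymbol f$, such that*
$$\limsup_{N\to\infty}\ \sup_{\boldsymbol f\in\mathcal F^m}\frac{\sup_{\mu\in\Theta}E_{\mu,\boldsymbol f}\|\hat\mu_N-\mu\|^2}{R_{\lceil(1-\eta_N)N\rceil}(\boldsymbol f)}\le1 .$$

**Remark 2** Theorem 2 is a statement of full relative efficiency in the sense of a ratio of sample sizes. Suppose also that removing $o(N)$ observations changes the oracle's risk only by a factor $1+o(1)$. Then $\hat\mu_N$ attains $R_N(\boldsymbol f)$ with its exact constant, whether or not that constant is known. We do not impose this continuity, because high-dimensional risks can drop abruptly at a threshold (Barbier et al. 2019).

## 3 Examples and arbitrary error distributions

Write $x=(\boldsymbol v,j)$ with $\boldsymbol v\in\mathbb R^p$. For the linear model $\mu(x)=\boldsymbol v^T\boldsymbol\beta$, assume that $\Sigma=E\boldsymbol v\boldsymbol v^T$ is nonsingular and that, for fixed positive $k_4$ and $b$,
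$$E(\boldsymbol\theta^T\boldsymbol v)^4\le k_4(\boldsymbol\theta^T\Sigma\boldsymbol\theta)^2\ \text{ for all }\boldsymbol\theta,\qquad\boldsymbol\beta^T\Sigma\boldsymbol\beta\le b^2.\tag{6}$$
The coordinates of $\boldsymbol v$ may be dependent, and their law may vary between machines.

**Corollary 1** *Under (C2), Conditions (C1) and (5) hold for large $N$ in each of the following cases. Theorem 2 therefore applies when $m=o(d_N^*)$.*

(i) *The linear model (6), with $d_N^*=\min(p,N)$ and no restriction on $p/N$.*

(ii) *The linear model (6) with $\Sigma=I$ and at most $s\ge1$ nonzero coefficients, with $d_N^*=s\log(p/s)$. Here we assume $d_N^*=O(N)$ and $p/s\ge N^{\alpha}$ for a fixed $\alpha>0$.*

(iii) *A fixed, uniformly bounded class of functions of $\boldsymbol v$, where $\boldsymbol v$ has a fixed law and the $L^2$ metric entropy at radius $\delta$ is of exact order $\delta^{-\alpha}$, $\alpha>0$. Here $d_N^*=N^{\alpha/(2+\alpha)}$.*

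Errors with atoms or discontinuous densities, such as centred exponential errors, violate (C2). They can be treated by smoothing. Let $F^{(s)}$ be the density of the convolution of a law $F$ with the logistic law of scale $s$, and put $\boldsymbol F^{(s)}=(F_1^{(s)},\dots,F_m^{(s)})$.

**Theorem 3** *Assume (C1), and let $s>0$ and $0<\eta\le1/2$. There are $C=C(\eta,B,\sigma,s)$ and one estimator $\hat\mu$ such that, for all error laws $F_1,\dots,F_m$ with mean zero and variance at most $\sigma^2$,*
$$\sup_{\mu\in\Theta}E_{\mu,\boldsymbol F}\|\hat\mu-\mu\|^2\le R_{\lceil(1-\eta)N\rceil}(\boldsymbol F^{(s)})+\frac{\eta\,d_N(\boldsymbol F^{(s)})+Cm}N .$$

## 4 Limits of adaptation

Neither the term $m/N$ in Theorem 1 nor the smoothing in Theorem 3 can be omitted.

**Theorem 4** *Let $\eta=1/20$.*

(i) *For every $m$ there is a model satisfying (C1) with $B=2$ in which the following holds. If $N/m$ exceeds an absolute constant, then no estimator satisfies (4) with $C=1/3$ for all $\boldsymbol f\in\mathcal F(\sqrt2,10^4)^m$.*

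(ii) *Let $m=1$, $\boldsymbol v\sim N(0,I_p)$, $\|\boldsymbol\beta\|_2\le1$ and $N=2p$. For any fixed $C$ and all large $p$, no estimator satisfies (4) for all symmetric, finitely supported error laws of variance at most two.*

## 5 Discussion

Under (C1), (C2) and (5), and with few machines relative to the effective dimension, the error densities need not be known to reach the oracle's risk with $N(1+o(1))$ observations. For each target accuracy, a finite list of smoothed WCQR losses suffices, and the same list serves all models with the same constants $B,\sigma,L$.

Several questions remain open. Firstly, our estimator comes from the minimax theorem and is not a practical algorithm, so we report no simulations. The machines contribute only sums, but these are indexed by a very large set of candidates. It would be useful to know when polynomial time and short messages suffice. Secondly, we have not treated an unknown covariate law, infinite error variance, or errors that depend on the covariates within a machine. Thirdly, we do not know whether the loss of $\eta N$ observations in (4) is necessary.

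## Appendix: Proofs

For $f\in\mathcal F$, write
$$A_f(u,t)=\log f(u-t)-\log f(u)=\int_0^tS_f(u-v)\,dv .$$

**Lemma A.1** *Let $f\in\mathcal F$ and $\epsilon\sim f$. There are constants $C_0(L)$ and $C(\sigma,L)$ for which the following hold.*

(a) *$Ee^{tS_f(\epsilon)}\le\exp(L|t|+Lt^2/2)$ for all $t$.*

(b) *$Ee^{2A_f(\epsilon,t)}\le e^{C_0t^2}$ and $\mathrm{KL}(f(\cdot-t)\|f)\le C_0t^2$ for all $t$.*

(c) *$ES_f(\epsilon)=0$, $\sup f\le\int|f'|\le C$ and $|S_f(u)|\le C(1+|u|)$. The class $\mathcal F$ is totally bounded in $L^1(\mathbb R)$.*

*Proof* Condition (C2) gives $|S_f(u)-S_f(u')|\le L(1+|u-u'|)$. Hence
$$|A_f(u,t)-tS_f(u)|\le L(|t|+t^2/2).\tag{A.1}$$
Since $Ee^{A_f(\epsilon,t)}=1$, part (a) follows.

Write $A=A_f(\epsilon,t)$. For $|t|>1$, the first bound in (b) follows from (a) and (A.1). For $|t|\le1$, we have $|A|\le|t|(|S_f(\epsilon)|+2L)$, so (a) gives
$$Ee^{2A}=1+E(e^A-1)^2\le1+E(A^2e^{2|A|})\le1+C_0t^2 .$$
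The divergence equals $E(Ae^A)$, which is at most $\log Ee^{2A}$ by Jensen's inequality.

By (a), $\int|f'|=E|S_f(\epsilon)|\le C$. Thus $f$ vanishes at infinity, $\sup f\le C$ and $ES_f(\epsilon)=0$. Markov's and Chebyshev's inequalities give a point of $[-2\sigma,2\sigma]$ where $|S_f|\le C$, which implies the linear bound. Finally, $\mathcal F$ is tight and $\int|f(u+v)-f(u)|\,du\le C|v|$, so the Kolmogorov–Riesz criterion applies. ∎

### Proof of Proposition 1

*Step 1: the cells.* Fix $\delta\in(0,1)$. Take an integer $M\ge2$ and a bandwidth $h\le1/4$ with $1/h$ an integer. Let $b_1<\dots<b_K$ be the grid of mesh $h$ on $[-M,M]$.

For $f\in\mathcal F$, define a step function that vanishes outside $[-M,M)$. On $[b_k,b_{k+1})$ it equals $S_f(b_k)$, rounded towards zero to a multiple of $h$. Let $\omega_k$ be its jump at $b_k$, and define $\psi$ by (2). Then $\psi(u)$ is an average of the step function over $[u-h,u+h]$. Consequently
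$$|\psi(u)|\le|S_f(u)|+L\quad\text{for all }u.\tag{A.2}$$
For $|u|\le M-1$, the difference $|\psi(u)-S_f(u)|$ is at most $h$ plus the variation of $S_f$ on $[u-2h,u+2h]$. Integrating gives
$$E\min\{1,|\psi(\epsilon)-S_f(\epsilon)|\}\le\frac{\sigma^2}{(M-1)^2}+(2Mh+8MhL)\sup f .$$
By (A.2) and Lemma A.1(a), the sixteenth moment of $(\psi-S_f)(\epsilon)$ is bounded independently of $M$, $h$ and $f$. Choosing $M$ large and then $h$ small, the Cauchy–Schwarz inequality gives
$$E|\psi(\epsilon)-S_f(\epsilon)|^8\le\delta^8\quad\text{for all }f\in\mathcal F.\tag{A.3}$$

By Lemma A.1(c), only finitely many functions $\psi$ arise. Let $D\ge1$ bound their suprema and Lipschitz constants. Partition $\mathcal F$ according to $\psi$, and refine this to a finite partition whose cells have $L^1$ diameter at most $(\delta/D)^4$. For $f,f^\circ$ in one cell, take a maximal coupling, so that $\Pr(\epsilon\ne\epsilon^\circ)\le(\delta/D)^4$.

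*Step 2: large shifts.* By (A.2) and (C2),
$$|\Delta(t)|\le|t|\big\{|S_f(\epsilon)|+|S_{f^\circ}(\epsilon^\circ)|+C(1+|t|)\big\},\tag{A.4}$$
with $C$ independent of $\delta$. Lemma A.1(a) and the Cauchy–Schwarz inequality give $Ee^{2\lambda|\Delta(t)|}\le e^{\Lambda t^2}$ for $|t|\ge1$. Here $\Lambda$ depends on neither $\delta$ nor $T$. This settles the case $|t|>2T$.

*Step 3: bounded shifts.* In this step $C'$ may depend on $\lambda,T,\sigma,L$, but not on $\delta$. Put $\phi=\psi-S_{f^\circ}$. The integrand of $\Delta$ is
$$Q(v)=\{\psi(\epsilon-v)-\psi(\epsilon^\circ-v)\}+\phi(\epsilon^\circ-v)-E\psi(\epsilon).$$
The first term has $L^4$ norm at most $2\delta$. The last is at most $\delta$ in absolute value, by (A.3) and $ES_f(\epsilon)=0$. For the middle term,
$$E\phi(\epsilon^\circ-v)^4=E\big\{\phi(\epsilon^\circ)^4e^{A_{f^\circ}(\epsilon^\circ,-v)}\big\}\le\delta^4e^{C_0v^2/2}.$$
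Hence $\{E\Delta(t)^4\}^{1/4}\le C'\delta|t|$ for $|t|\le2T$.

Since $ES_{f^\circ}(\epsilon^\circ)=0$, we also have
$$EQ(v)=\int\{\psi(u-v)-\psi(u)\}(f-f^\circ)(u)\,du+E\big[\phi(\epsilon^\circ)\{e^{A_{f^\circ}(\epsilon^\circ,-v)}-1\}\big].$$
Its absolute value is at most $\delta|v|+\delta(e^{C_0v^2}-1)^{1/2}$. Thus $|E\Delta(t)|\le C'\delta t^2$ for $|t|\le2T$.

On the same range, (A.4) gives $Ee^{4\lambda|\Delta(t)|}\le C'$. The inequality $e^u\le1+u+u^2e^{|u|}/2$ and the Cauchy–Schwarz inequality now yield
$$Ee^{\pm2\lambda\Delta(t)}\le1+C'\delta t^2 .$$
Take $\delta\le1/C'$. ∎

### Proof of Proposition 2

Write $r=r_{n_0}=E\|\mu-\mu_0\|^2$. Sums over $i$ run through $\mathcal B_1$, and $j_i=j(x_i)$. Put
$$t_i(g)=g(x_i)-\mu(x_i),\qquad G(g)=\sum_i\Gamma_T\big(g(x_i)-\mu_0(x_i)\big),\qquad A(g)=\sum_iA_{f^\circ_{j_i}}\big(\epsilon_i^\circ,t_i(g)\big).$$
Then $\pi^\circ(g)=\pi(g)e^{A(g)}/Z$, where $Z=\sum_g\pi(g)e^{A(g)}$.

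*Step 1: two preliminary bounds.* We have $u^2I\{|u|>T\}\le u^4/T^2$ and $T^2\ge\Lambda B^2$. Condition (C1) therefore gives $EG(\mu)\le2n_1r$. Since $\pi^\circ$ is the conditional law of $\mu$ given data that determine $G$,
$$E\,E_{\pi^\circ}G=EG(\mu)\le2n_1r.\tag{A.5}$$
Next, $-E\log Z=E\log\{\pi^\circ(\mu)/\pi(\mu)\}$ is the mutual information between $\mu$ and $(y_i^\circ)$, given $\mathcal B_0$ and the covariates. It is at most the average divergence from any reference law determined by these conditioning variables. Use the law with regression function $\mu_0$ and errors $\boldsymbol f^\circ$. Lemma A.1(b) gives
$$-E\log Z\le C_0n_1r.\tag{A.6}$$

*Step 2: the best grid point.* Let $c_j=\int\psi_jf_j$, let $z_j^*$ be the integer nearest to $\sqrt{n_{1j}}\,c_j$, and put $a_j=z_j^*/\sqrt{n_{1j}}$. These quantities depend only on $\boldsymbol f$ and the covariates, and
$$\sum_i(c_{j_i}-a_{j_i})^2\le m/4 .$$
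With $\Delta_i$ the process of Proposition 1 for observation $i$, define
$$Y(g)=\sum_i\big\{\Delta_i(t_i(g))+(c_{j_i}-a_{j_i})t_i(g)\big\}.$$
The identity $\ell_{\psi,a}(\epsilon)-\ell_{\psi,a}(\epsilon-t)=\int_0^t\{\psi(\epsilon-v)-a\}\,dv$ shows that
$$\hat\pi_{z^*}(g)\propto\pi^\circ(g)\exp\{Y(g)-\kappa G(g)/\lambda\}.$$
Set $W_\pm=E_{\pi^\circ}\exp(\pm\lambda Y-\kappa G)$. Two applications of Jensen's inequality give
$$\begin{aligned}\lambda\,\mathrm{KL}(\pi^\circ\|\hat\pi_{z^*})&=E_{\pi^\circ}(-\lambda Y+\kappa G)+\lambda\log E_{\pi^\circ}e^{Y-\kappa G/\lambda}\\&\le2\kappa E_{\pi^\circ}G+\log W_-+\log W_+ .\end{aligned}\tag{A.7}$$

Now condition on $\mu$, $\boldsymbol f$, $\mathcal B_0$ and the covariates. The pairs $(\epsilon_i,\epsilon_i^\circ)$ are then independent. For a single observation, the Cauchy–Schwarz inequality, Lemma A.1(b) and Proposition 1 give
$$\log E\exp\big[A_{f^\circ}(\epsilon^\circ,t)\pm\lambda\{\Delta(t)+(c-a)t\}\big]\le\Big(\frac{C_0}2+1\Big)\Gamma_{2T}(t)+\frac{\lambda^2(c-a)^2}2 .$$
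Moreover, $\Gamma_{2T}(u'-u)\le4\Gamma_T(u')+4\Gamma_T(u)$ and $\kappa=4(C_0/2+1)$. Therefore
$$ZW_\pm=\sum_g\pi(g)\exp\{A(g)\pm\lambda Y(g)-\kappa G(g)\}$$
has conditional mean at most $\exp\{\kappa G(\mu)+\lambda^2m/8\}$. By Jensen's inequality, (A.5) and (A.6),
$$E\log W_\pm\le(2\kappa+C_0)n_1r+\lambda^2m/8 .$$
Substituting in (A.7) and using $2C_0\le\kappa$, we obtain
$$E\,\mathrm{KL}(\pi^\circ\|\hat\pi_{z^*})\le9\kappa n_1r/\lambda+\lambda m/4.\tag{A.8}$$

*Step 3: the cost of the grid.* By the definition of $\hat\pi$,
$$\mathrm{KL}(\pi^\circ\|\hat\pi)\le\mathrm{KL}(\pi^\circ\|\hat\pi_{z^*})-\sum_j\log w(z_j^*-\hat z_j).$$
Put $\xi_j=n_{1j}^{-1/2}\sum_{i\in\mathcal D_j}\{\psi_j(y_i-\mu_0(x_i))-c_j\}$, so that $|z_j^*-\hat z_j|\le1+|\xi_j|$. Compare each summand with $\psi_j(\epsilon_i)-c_j$, and recall that $D$ bounds $\psi_j$ and its Lipschitz constant. This gives
$$E\sum_j\xi_j^2\le2D^2m+2D^2n_1r .$$
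Since $w(k)\ge(1+|k|)^{-2}/3$,
$$-\log w(z_j^*-\hat z_j)\le\log3+2\log(2+|\xi_j|)\le\frac{\xi_j^2}{2\lambda D^2}+C .$$
The expected cost is thus at most $n_1r/\lambda+Cm$. Adding (A.8) completes the proof. ∎

### Proof of Proposition 3

Put $e_i=\hat g_i-\mu$ and, for a candidate $g$, put $e=g-\hat g_i$. Then $U_i(g)=2(\epsilon_i-e_i)e-e^2$, with the functions evaluated at $x_i$. Let $E_i$ denote expectation given the earlier observations. We have $E_iU_i(g)=\|e_i\|^2-\|g-\mu\|^2$. By (C1),
$$E_iU_i(g)^2\le4\sigma^2\|e\|^2+4\int e_i^4\,dP+6\int e^4\,dP\le V(\|e_i\|^2+\|e\|^2).$$

Let $\varphi(v)=1+v+v^2/2$ and $W_i=E_{\nu_i}\varphi(\gamma U_i)$. Since $\hat g_i$ is the mean of $\nu_i$, we have $E_iE_{\nu_i}U_i=-E_{\nu_i}\|e\|^2$. As $\gamma V\le2$,
$$E_i\log W_i\le E_iW_i-1\le\gamma^2V\|e_i\|^2/2.\tag{A.9}$$

On the other hand, $\prod_iW_i=E_{\nu_1}\prod_i\varphi(\gamma U_i)$. Also $\varphi(v)\varphi(-v)\ge1$, so $\log\varphi(v)\ge v-v^2/2$. A change of measure and Jensen's inequality give
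$$\sum_i\log W_i\ge\sum_iE_\nu\big(\gamma U_i-\gamma^2U_i^2/2\big)-\mathrm{KL}(\nu\|\nu_1).$$
Take expectations, and use (A.9) together with $\|e\|^2\le2\|e_i\|^2+2\|g-\mu\|^2$. The result is
$$\gamma(1-2\gamma V)\sum_iE\|e_i\|^2\le\gamma(1+\gamma V)\,n_2E_\nu\|g-\mu\|^2+\mathrm{KL}(\nu\|\nu_1).$$
The claim follows from $\gamma V=\zeta/6$ and the convexity of the squared norm. ∎

### Proof of Theorem 1

Choose the constants in the following order:
$$\zeta=\eta^3/3000,\qquad q=\lceil1/\zeta\rceil,\qquad\gamma=\zeta/(6V),\qquad\lambda=\max(1,90Vq\kappa/\zeta^2).$$
These determine $\Lambda$, then $T$, and then a partition of $\mathcal F$ into $J$ cells. Below, $C$ depends only on $\eta,B,\sigma,L$. If $\eta N<3$, any fixed element of $\Theta$ satisfies (4) with $C=3B^2/\eta$, so assume $\eta N\ge3$. Write
$$\mathcal R(\boldsymbol f)=R_{\lceil(1-\eta)N\rceil}(\boldsymbol f)+\eta\,d_N(\boldsymbol f)/N .$$

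*Step 1: one round.* Let $\Pi$ be finitely supported on $\Theta\times\mathcal C$, and let $\boldsymbol f^\circ\in\mathcal C$. Given $(\mu,\boldsymbol f)$, the pairs $(x_i,y_i^\circ)$ follow the model with errors $\boldsymbol f^\circ$. The mean $\mu^\circ$ of $\pi^\circ$ therefore satisfies $E\|\mu^\circ-\mu\|^2\le R_{n_1}(\boldsymbol f^\circ)$.

Let $\nu$ be the law of the average of $q$ independent draws from $\pi^\circ$. The expected posterior variance equals $E\|\mu^\circ-\mu\|^2$, so
$$E\,E_\nu\|g-\mu\|^2\le(1+1/q)R_{n_1}(\boldsymbol f^\circ).$$
By data processing, $\mathrm{KL}(\nu\|\nu_1)\le q\,\mathrm{KL}(\pi^\circ\|\hat\pi)$. Apply Proposition 3 conditionally on everything except $\mathcal B_2$, and then apply Proposition 2. This yields
$$r_{n_0+n_1+n_2}\le(1+\zeta)^2R_{n_1}(\boldsymbol f^\circ)+\frac{\zeta n_1r_{n_0}+Cm}{n_2}.\tag{A.10}$$

*Step 2: the early rounds.* Put $d=d_N(\boldsymbol f^\circ)$ and $\bar d=\max_{n\le N}nr_n$. For $3\le n\le N$, let $k=\lfloor n/3\rfloor$, so that $n\le5k$. Inequality (A.10) with three blocks of size $k$ gives
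$$nr_n\le5kr_{3k}\le20d+5\zeta\bar d+Cm .$$
For $n\le2$ we have $nr_n\le2B^2$. Since $5\zeta\le1/2$, it follows that $\bar d\le40d+Cm$.

*Step 3: the last round.* Now let $k=\lfloor\eta N/3\rfloor\ge\eta N/6$. Take $n_0=n_2=k$ and $n_1=N-3k\ge(1-\eta)N$. Then $R_{n_1}(\boldsymbol f^\circ)\le2d/N$ and $n_1r_k/k\le36\bar d/(\eta^2N)$. By (A.10) and Step 2,
$$r_{N-k}\le R_{n_1}(\boldsymbol f^\circ)+\frac{1446\,\zeta d/\eta^2+Cm}N .$$
The choice of $\zeta$ now gives
$$(1+\zeta)r_{N-k}\le\mathcal R(\boldsymbol f^\circ)+Cm/N .$$
Choose $\boldsymbol f^\circ$ to minimize $\mathcal R$ among the finitely many values of $\boldsymbol f$ charged by $\Pi$. Then
$$(1+\zeta)r_{N-k}\le E_\Pi\mathcal R(\boldsymbol f)+Cm/N.\tag{A.11}$$

*Step 4: unknown cells.* Let $\Pi$ be any finitely supported prior on $\Theta\times\mathcal F^m$. For each product of cells with positive mass, compute the Bayes estimator of the conditional prior from the first $N-k$ observations. There are at most $J^m$ such estimators.

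Run (3) on the last $k$ observations, starting from the uniform law on these estimators. In Proposition 3, let $\nu$ be the point mass at the estimator for the true product of cells. Its divergence is at most $m\log J$. By (A.11), the output satisfies
$$E_\Pi E_{\mu,\boldsymbol f}\|\bar g-\mu\|^2\le E_\Pi\mathcal R(\boldsymbol f)+Cm/N.\tag{A.12}$$

*Step 5: removing the prior.* The measure $\mathbb Q=\{P\otimes N(0,1)\}^{\otimes N}$ dominates all the data laws. Let $\mathcal E$ be the set of estimators with values in the closed convex hull of $\Theta$. It is a bounded, closed and convex subset of the Hilbert space $L^2(\mathbb Q\otimes P)$, and hence weakly compact. For $\theta=(\mu,\boldsymbol f)$, put
$$\Phi_\theta(\tilde\mu)=E_\theta\|\tilde\mu-\mu\|^2-\mathcal R(\boldsymbol f)-Cm/N .$$
This function is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous.

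Given $\theta_1,\dots,\theta_l$, consider the vectors in $\mathbb R^l$ that dominate $(\Phi_{\theta_1}(\tilde\mu),\dots,\Phi_{\theta_l}(\tilde\mu))$ coordinatewise for some $\tilde\mu\in\mathcal E$. They form a closed convex set. If it did not contain the origin, strict separation would give a prior on $\theta_1,\dots,\theta_l$ contradicting (A.12).

The weakly closed sets $\{\Phi_\theta\le0\}$ thus have the finite intersection property. By compactness they have a common element $\hat\mu$, which satisfies (4). ∎

### Proofs of Theorem 2, Corollary 1 and Theorem 3

*Theorem 2.* Let $\eta_N\to0$ so slowly that $C(\eta_N,B,\sigma,L)\,m=o(d_N^*)$. The last term of (4) is then $o(d_N^*/N)$ uniformly in $\boldsymbol f$. The first term is at least $cd_N^*/N$. ∎

We use the van Trees inequality (Gill and Levit 1995) in the following form. Give the coordinates of a parameter independent cosine-squared priors on intervals of length $l$. Then the Bayes risk for one coordinate is at least $(\mathcal I+4\pi^2/l^2)^{-1}$, where $\mathcal I$ is the prior mean of the sample's Fisher information for that coordinate.

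*Corollary 1.* Under (6), Condition (C1) holds with $B^2=4k_4b^2$. In case (iii) it follows from boundedness.

In case (i), transform the covariates so that $\Sigma=I$. The estimator $n^{-1}\sum_i\boldsymbol v_iy_i$ has risk at most $(\sigma^2+k_4b^2)p/n$, and the zero estimator has risk at most $b^2$. Hence $d_N\le C\min(p,N)$. By Lemma A.1(a), the Fisher information is bounded on $\mathcal F$. The van Trees inequality on $[-b/\sqrt p,b/\sqrt p]^p$ then gives $R_N\ge p/(CN+\pi^2p/b^2)$.

For the other cases, let $\mathcal N(\delta)$ be the covering number of $\Theta$. Proposition 3, started from the uniform law on a net, gives
$$R_n\le2\delta^2+9V\log\mathcal N(\delta)/n .$$
In case (ii), take $\delta=N^{-1/2}$. Then $\log\mathcal N(\delta)\le s\log(ep/s)+s\log(1+2b\sqrt N)=O(d_N^*)$. In case (iii), take $\delta=n^{-1/(2+\alpha)}$. In both cases $d_N=O(d_N^*)$.

By Lemma A.1(b), the divergence between the laws of the sample under $g$ and $g'$ is at most $C_0N\|g-g'\|^2$. In case (ii), there are $\exp(cd_N^*)$ vectors that are $s$-sparse, have norm $\delta$ and are at mutual distance at least $\delta/2$ (Raskutti et al. 2011). Fano's inequality, with $\delta^2$ a small multiple of $d_N^*/N$, gives the lower bound in (5).

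In case (iii), put $\delta=N^{-1/(2+\alpha)}$. Under any prior, the mutual information between $\mu$ and the data is at most $\log\mathcal N(\delta)+C_0N\delta^2=O(\delta^{-\alpha})$ (Yang and Barron 1999). Fano's inequality for a packing whose radius is a small multiple of $\delta$ gives the lower bound. ∎

*Theorem 3.* Add independent logistic variables of scale $s$ to the responses. Their density $k_s$ satisfies $|(\log k_s)'|\le1/s$ and $-1/(2s^2)\le(\log k_s)''\le0$. The second derivative of $\log F^{(s)}$ is a conditional mean of $(\log k_s)''$ plus a conditional variance of $(\log k_s)'$. Its absolute value is therefore at most $s^{-2}$. Hence $F^{(s)}\in\mathcal F\big((\sigma^2+\pi^2s^2/3)^{1/2},s^{-2}\big)$, and Theorem 1 applies to the perturbed data. ∎

### Proof of Theorem 4

(i) Let $x$ be uniform on $\{1,\dots,m\}$, with $j(x)=x$ and $\Theta=[-1,1]^m$. For $|\theta|\le1/2$, consider the mixture
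$$\tfrac{1+\theta}2N(1,10^{-2})+\tfrac{1-\theta}2N(-1,10^{-2}).$$
It has mean $\theta$, and its centred density $f_\theta$ belongs to $\mathcal F(\sqrt2,10^4)$. Draw $\theta_1,\dots,\theta_m$ independently from the cosine-squared prior on $[-1/2,1/2]$. Give machine $j$ the mean $\mu(j)=\theta_j$ and the error density $f_{\theta_j}$.

A response from machine $j$ carries no more information about $\theta_j$ than its mixture label, whose Fisher information is at most $4/3$. By the van Trees inequality, every estimator not depending on $\boldsymbol f$ has Bayes risk at least
$$\{4N/(3m)+4\pi^2\}^{-1}=\{3/4+o(1)\}\,m/N\qquad(N/m\to\infty).$$

The oracle can use Pitman's estimator on each machine, and zero on an empty machine. Let $v_k(\theta)$ be its risk with $k$ observations. Comparison with the sample mean gives $v_k\le4/(k+1)$. For a binomial $(n,1/m)$ count $k$, we have $E(k+1)^{-1}\le m/n$. Hence $d_N(\boldsymbol f)\le4m$.

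For a density with finite variance and finite Fisher information $\mathcal I$, we have $kv_k\to1/\mathcal I$ (Port and Stone 1974). Here
$$\mathcal I\ge\Big(\int|f_\theta'|\Big)^2\ge4(\sup f_\theta)^2>15 .$$
By dominated convergence, the prior mean of $R_n(\boldsymbol f)$ is at most $\{1/15+o(1)\}m/n$. The prior mean of the right side of (4), with $C=1/3$, is therefore at most $\{0.61+o(1)\}m/N$. This is below the Bayes risk once $N/m$ is large.

(ii) Let $F$ have finite support and let $n>p$. A fixed nonzero vector lies in the column space of the Gaussian design with probability zero. So, almost surely, the true $\boldsymbol\beta$ is the only vector whose residuals all lie in the support of $F$. Thus $R_n(F)=0$ for $n>p$. Since also $R_n(F)\le1$ for all $n$, we have $d_N(F)\le p$, and the right side of (4) is at most $1/40+C/N$.

Suppose that an estimator satisfies this bound. After projection onto $\Theta$, its loss is at most four. Let $F$ be uniform on $\{\pm u_1,\dots,\pm u_M\}$, where the $u_l$ are independent standard normal variables. As $M\to\infty$, the variance of $F$ is at most two with probability tending to one. Averaged over the $u_l$, the law of the error vector is within total variation distance $N^2/M$ of $N(0,I_N)$.

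Letting $M\to\infty$ shows that the estimator has maximal risk at most $1/40+C/N$ under standard normal errors. The van Trees inequality bounds this risk below by $1/(2+\pi^2)>1/12$. This is a contradiction for large $p$. ∎
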